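# Multi-Period Economic Dispatch under an Unknown Compression Rate: Linear Algorithms Need Two-Way Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the directed networks on which one linear dispatch algorithm, tuned without knowledge of the compression rate $\varphi$, converges linearly for every $\varphi<1$. For single-period dispatch with strongly convex costs and a nondegenerate optimal price, strong connectivity is enough. For multi-period dispatch, with guarantees uniform in the number of periods, such an algorithm exists if and only if the *two-way* links alone connect the network. If these links form a graph of diameter $D$, the optimal worst-case convergence exponent is of order $(1-\varphi)/(\kappa D^2)$, for condition number $\kappa\ge2$ and $\varphi\ge1/2$. One-way links cannot improve this order. The converse covers all deterministic linear algorithms with boundedly many messages per round, including time-varying ones with unlimited memory, against worst-case contractive compressors. For time-invariant algorithms of finite order, two-way connectivity is necessary for internal stability already with two periods and separable quadratic costs.**

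***Index Terms*—Economic dispatch, compressed communication, directed networks, lower bounds, linear convergence.**

## I. Introduction

In distributed economic dispatch (ED), generators find the cheapest way to meet demand by exchanging messages with their neighbors. Bandwidth is limited, so messages are compressed. The standard model allows a relative error $\varphi<1$ in each message. This rate may differ among devices and change during operation, so one would like an algorithm that never has to be retuned for it.

Existing multi-agent guarantees tie the parameters to $\varphi$. This holds for compressed gossip [2], for its versions on directed graphs [3], [4], and for error feedback [5], including the recent tight analysis [6] and decentralized method [7]. For a *single* smooth function, compressed gradient descent needs no such tuning, but its direct multi-agent version can diverge [8]. Known lower bounds quantify the cost of the network [9], of a given compression rate [10], or of inexact gradients [11], [12]. They do not say which networks allow one tuning for all rates.

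The question arises from the work of Chen, Wang, Peng, and Liu [1]. They study compressed ED over directed networks under a weak spanning-tree assumption, and describe their convergence condition as independent of the compression rate. However, the admissible consensus gain in [1, (21)] tends to zero as $\varphi\to1$. Their statement therefore provides a tuning for each rate, rather than one tuning for all rates. Two questions remain. *1) Which directed networks admit a single linear algorithm for every compression rate? 2) How fast can that algorithm be?*

The contributions are threefold.

1) **One-way links cannot replace two-way links.** For multi-period ED, consider any linear algorithm whose worst-case error, over all numbers of periods, does not grow exponentially at any rate below one. Its convergence exponent is $O(\ln(1/\varphi)/((\kappa-1)D^2))$, where $D$ is the diameter of the two-way graph. The exponent is zero if that graph is disconnected (Theorem 3). This is the main result.

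2) **The bound is attained on every network.** An explicit algorithm matches it for $\kappa\ge2$ and $\varphi\ge1/2$. It knows neither $\varphi$ nor $\kappa$, and it handles strongly convex costs with capacity constraints (Theorem 1 and Corollary 1).

3) **The obstruction begins at two periods.** For one period, a rate-independent algorithm exists under the network assumption of [1] (Theorem 2). For two or more periods and a disconnected two-way graph, no time-invariant linear algorithm of finite order is both exact and internally stable at every rate (Theorem 4).

Notation: $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $f^*$ is the convex conjugate of $f$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$.

## II. Problem Formulation and Preliminaries

### A. Graph Theory

There are $N\ge2$ agents on a fixed directed graph. Agent $i$ *hears* $j$ if there is a link from $j$ to $i$, or if $j=i$. The *two-way graph* joins distinct agents that hear each other. Its diameter is $D$, with $D=\infty$ if it is disconnected. The diameter of the directed graph is $D_\to$.

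### B. Optimization Problem

The ED problem over $n$ periods is
$$\min_{p_i\in\mathbb R^n}\ \sum_i f_i(p_i)\quad\text{s.t.}\quad\sum_ip_i=\sum_ip_i^d.\tag{1}$$
Each $f_i$ is closed, proper, and $1/\gamma_i$-strongly convex. It equals $+\infty$ outside the local constraint set. The value $\gamma_i=0$ denotes a bus with fixed output. The *profile* $(\gamma_i)$ is known, and $\gamma\triangleq\sum_i\gamma_i>0$.

The price response $p_i(\lambda)\triangleq\nabla f_i^*(\lambda)$ is $\gamma_i$-Lipschitz. The dual function is
$$F\triangleq\sum_iF_i,\qquad F_i(\lambda)\triangleq f_i^*(\lambda)-\langle\lambda,p_i^d\rangle .$$
We assume that $F$ has a minimizer $\lambda^\star$. Then $p_i^\star=p_i(\lambda^\star)$ solves (1), and $F^\star\triangleq F(\lambda^\star)=-\sum_if_i(p_i^\star)$.

For a profile and a condition number $\kappa>1$, let $\mathcal Q$ be the class of quadratic instances, in all dimensions $n$, such that
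$$p_i(\lambda)=\Gamma_i\lambda,\qquad0\preceq\Gamma_i\preceq\gamma_iI,\qquad\sum_i\Gamma_i\succeq(\gamma/\kappa)I.\tag{2}$$

### C. Compression Mechanism

As in [1], an input $s$ is transmitted as a message $c=C(s)$ satisfying
$$|c-s|\le\varphi|s|.\tag{3}$$
The compressor may vary with the channel and the round. A *$\varphi$-run* is an execution in which every message satisfies (3). The proofs also use $\varphi=1$.

### D. Objective

*Definition 1:* A *linear algorithm* has a finite number $m$ of broadcast channels, each owned by one agent. A *slot* $t$ is a channel together with a round $k\ge1$, and $o(t)$ is its owner. On $\mathcal Q$, the input of slot $t$, with $i=o(t)$, is
$$s_t=b_t(\Gamma_i)p_i^d+\sum_{t'}g_{tt'}(\Gamma_i)c_{t'}.\tag{4}$$
The sum ranges over slots of earlier rounds whose owners $i$ hears. The output $p_{i,K}$ has the same form, using rounds up to $K$. The coefficients are arbitrary real functions, applied to the eigenvalues of $\Gamma_i$. They may depend on the graph, the profile, and $\kappa$, but not on $n$ or the compressors.

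This class contains the algorithm of [1], started from zero output. It allows gradient tracking, proximal steps, momentum, error feedback, repeated compression, and scheduled restarts.

Let $E_K(\varphi)$ be the supremum of $|p_K-p^\star|$ over all instances in $\mathcal Q$ with $|p^d|\le1$ and all $\varphi$-runs. The *convergence exponent* is
$$r(\varphi)\triangleq\liminf_{K\to\infty}-\frac1K\ln E_K(\varphi).$$

*Definition 2:* A linear algorithm is *safe* if $r(\varphi)\ge0$ for every $\varphi<1$.

Safety only excludes exponential growth, and it allows constants that depend arbitrarily on $\varphi$. The objective is to find the largest exponent of a safe algorithm on each network.

## III. Distributed Algorithm Design and Analysis

### A. Rate-Independent Algorithms

Suppose first that $D<\infty$ and all $\gamma_i>0$. Fix a shortest-path tree of the two-way graph, rooted at agent 1. Let $h_i\le D$ be the depth of $i$. A *port* is an ordered pair $(i,j)$ of tree neighbors. Let $w_{ij}=w_{ji}$ be the sum of the $\gamma_l$ in the subtree below that link. Set
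$$\tau\triangleq\frac1{3D},\qquad\sigma_{ij}\triangleq\begin{cases}\tau+h_i/D,&j\text{ is a child of }i,\\ \tau-h_i/D,&j\text{ is the parent of }i.\end{cases}$$
Then $|\sigma_{ij}|\le1$ and $\sigma_{ij}+\sigma_{ji}=-\tau$. For virtual exports $x_i=(x_{ij})_j$, define
$$\tilde f_i(x_i)\triangleq f_i\Big(p_i^d+\sum_jx_{ij}\Big)+\sum_j\frac{\sigma_{ij}}{2w_{ij}}|x_{ij}|^2.$$

**Algorithm 1: Dispatch over two-way links**

► **Initialization:** Set $u_{ij}=0$ at every port. Both ends of a link store $u_{ij}$ and $u_{ji}$.

► **Loop:**
1. Agent $i$ computes the minimizer $x_i$ of $\tilde f_i(x_i)-\sum_j\langle u_{ij},x_{ij}\rangle$.
2. It sends $c_{ij}=C(s_{ij})$ to each tree neighbor $j$, where $s_{ij}=\frac13(u_{ji}-u_{ij}-\tau x_{ij}/w_{ij})$.
3. Both ends update $u_{ij}\leftarrow u_{ij}+c_{ij}$.

► **Output:** $p_i=p_i^d+\sum_jx_{ij}$.

Next suppose that $n=1$, $D_\to<\infty$, and all $\gamma_i>0$. Fix shortest-path trees directed out of and into agent 1. Let $\pi(i)$ be the parent of $i$ in the first tree. In the second, let $\mathrm{ch}(i)$ be its set of children and $w_i$ the sum of the $\gamma_l$ in its subtree. Put $\psi_i(\lambda)\triangleq\gamma_i\lambda-p_i(\lambda)+p_i^d$. For $\xi=(\lambda_i,v_i)_i$, define $H(\xi)$ by
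$$H_1^\lambda=v_1,\qquad H_i^\lambda=\lambda_{\pi(i)}\ \ (i\ne1),\qquad H_i^v=\frac1{w_i}\Big(\psi_i(\lambda_i)+\sum_{j\in\mathrm{ch}(i)}w_jv_j\Big).$$

**Algorithm 2: Single-period dispatch over directed links**

► **Initialization:** Set $\xi=0$.

► **Loop:** Each agent compresses its two entries of $H(\xi)-\xi$ separately and broadcasts them. Each entry of $\xi$ is increased by half of the corresponding message. Receivers update their copies in the same way.

► **Output:** $p_i(\lambda_i)$.

*Remark 1:* The quadratic terms in $\tilde f_i$ redistribute the curvature of the costs along the tree. This makes Algorithm 1 a descent method for one convex function, so the single-function argument of [8] applies. Algorithm 2 relies on monotonicity, as totally asynchronous iterations do [13]. Its two trees can be taken inside the two networks of [1, Assumption 1], with $D_\to$ replaced by their larger depth. Both algorithms need a one-time setup of trees and weights.

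### B. Supporting Lemmas

For vectors indexed by ports, write $\|u\|^2=\sum w_{ij}|u_{ij}|^2$ and $\|x\|_*^2=\sum|x_{ij}|^2/w_{ij}$. Define
$$V(u)\triangleq\sum_i\tilde f_i^*(u_i)+\sum_{\text{links}}\frac{w_{ij}}{2\tau}|u_{ij}-u_{ji}|^2.$$

*Lemma 1:* The function $V$ is convex and $9D$-smooth in $\|\cdot\|$. For any $u$, let $\beta=\nabla V(u)$ and let $p$ be the output of Algorithm 1 at $u$. Then $s_{ij}=-\beta_{ij}/(9Dw_{ij})$, and there is a price $\lambda_1$ such that
$$|V(u)-F(\lambda_1)|\le4D\|\beta\|_*^2,\qquad|\nabla F(\lambda_1)|^2\le8D\gamma\|\beta\|_*^2.\tag{5}$$
Moreover, $|p-p^\star|^2\le12D\gamma\,(V(u)-F^\star)$.

*Proof:* See Appendix A. ∎

*Lemma 2:* Let $0<\varphi<1$, $\varphi\le\varphi'\le1$, and $\vartheta=\ln\varphi'/\ln\varphi$. Every linear algorithm satisfies
$$E_K(1)\le\varphi^{-K}E_K(\varphi),\qquad E_K(\varphi')\le E_K(\varphi)^{\vartheta}E_K(1)^{1-\vartheta}.$$

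*Proof:* In a given $\varphi'$-run, write $c_t=(I+\varphi'\Delta_t)s_t$ with real matrices $|\Delta_t|\le1$. Keep these matrices and replace $\varphi'$ by $z\in\mathbb C$. This gives a $|z|$-run on $\mathbb C^n$, whose error is a polynomial $e(z)$ of degree at most $K$. For the first bound, take $\varphi'=1$ and apply the maximum principle to $z^Ke(1/z)$. The second is Hadamard's three-circles theorem. ∎

*Lemma 3 (Hilbert's inequality [14]):* If $X_1,\dots,X_K$ and $Y_1,\dots,Y_K$ are vectors of norm at most one in a Euclidean space, then
$$\Big|\sum_{k\ne l}\frac{\langle X_k,Y_l\rangle}{k-l}\Big|\le\pi K.$$

This is the scalar inequality $|\sum_{k\ne l}x_ky_l/(k-l)|\le\pi|x||y|$, summed over coordinates with the Cauchy–Schwarz inequality.

For the converse, choose agents $A,B$ at distance $D$ in the two-way graph. Use the profile
$$\gamma_A=\gamma_B=\kappa,\qquad\gamma_i=0\ \text{ otherwise},\tag{6}$$
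and place demand only at $A$. Fix $K$ and write $p_{B,K}=\sum_ty_t(\Gamma_B)c_t$.

A *step* is a pair of slots $(t',t)$ that can occur in (4), with rounds at most $K$. Its *lag* is the difference of their rounds. It is *one-way* if $o(t')$ does not hear $o(t)$. A *path* $P=(t_1,\dots,t_l)$ is a sequence of slots joined by steps, such that $o(t_1)=A$ and $B$ hears $o(t_l)$. Its gain is
$$W(P)\triangleq y_{t_l}(\Gamma_B)\,g_{t_lt_{l-1}}(\Gamma_{o(t_l)})\cdots g_{t_2t_1}(\Gamma_{o(t_2)})\,b_{t_1}(\Gamma_A).$$

The next lemma is the key step. It shows that one-way steps share a fixed budget across all time scales.

*Lemma 4:* Let $M\triangleq E_K(1)+\kappa$ be finite. There are numbers $a_{tt'}\in[0,1]$ such that
$$\sum_{\text{one-way steps}}\frac{a_{tt'}^2}{\mathrm{lag}(t',t)}\le2\pi m^2K,\tag{7}$$
and such that, whenever $\Gamma_A$ and $\Gamma_B$ have spectra in $\{1,\kappa\}$, every path satisfies
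$$|W(P)|\le M\prod_{\text{steps of }P}a_{tt'}.\tag{8}$$

*Proof:* See Appendix C. ∎

### C. Convergence Analysis

*Theorem 1:* Let $D<\infty$, all $\gamma_i>0$, and $V_0\triangleq V(0)-F^\star$. Suppose that, for some $\kappa\ge1$,
$$F(\lambda)-F^\star\le\frac{\kappa}{2\gamma}|\nabla F(\lambda)|^2\quad\text{whenever }F(\lambda)-F^\star\le73D^2V_0.\tag{9}$$
Then, for every $\varphi<1$, every $\varphi$-run of Algorithm 1 satisfies
$$|p_k-p^\star|^2\le12D\gamma V_0\Big(1-\frac{1-\varphi^2}{144\kappa D^2}\Big)^k.$$
Condition (9) holds on $\mathcal Q$. It also holds, with some $\kappa$, for separable quadratic costs with box constraints and strictly feasible demand.

*Proof:* See Appendix A. ∎

*Theorem 2:* Let $n=1$, $D_\to<\infty$, all $\gamma_i>0$, and $\operatorname{dom}f_i=[p_i^{\min},p_i^{\max}]$. Let $\xi^\star$ be the fixed point of $H$ with prices $\lambda^\star$, and put
$$\varepsilon_0\triangleq\|\xi^\star\|_\infty+\max_i(p_i^{\max}-p_i^{\min})/\gamma_i.$$
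Suppose that, for some $\kappa\ge1$, $|F'(\lambda)|\ge(\gamma/\kappa)|\lambda-\lambda^\star|$ whenever $|\lambda-\lambda^\star|\le\varepsilon_0$. Then, for every $\varphi<1$, every $\varphi$-run of Algorithm 2 satisfies
$$|\lambda_{i,k}-\lambda^\star|\le2\varepsilon_0\Big(1-\frac{1-\varphi}{8\kappa(D_\to+1)}\Big)^k.$$

*Proof:* See Appendix B. ∎

For quadratic costs, such a $\kappa$ exists if some generator is strictly within its limits at the optimum, as [1] assumes.

*Theorem 3:* On any directed graph, for the profile (6), every safe linear algorithm satisfies
$$r(\varphi)\le\frac{10^3\ln(1/\varphi)}{(\kappa-1)D^2},\qquad0<\varphi<1.$$
In particular, $r(\varphi)=0$ for these $\varphi$ if the two-way graph is disconnected.

*Proof:* See Appendix D. ∎

*Corollary 1:* Fix $\kappa>1$. A network admits, for every profile, a linear algorithm with $r(\varphi)>0$ for all $\varphi<1$ if and only if $D<\infty$. Moreover, let $r^\star(\varphi)$ be the best exponent of a safe algorithm for the worst profile. If $\kappa\ge2$ and $1/2\le\varphi<1$, then
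$$\frac{1-\varphi}{576\,\kappa D^2}\le r^\star(\varphi)\le\frac{4000\,(1-\varphi)}{\kappa D^2}.$$

*Proof:* Theorem 3 gives necessity and the upper bound. For the rest, run Algorithm 1 with $\gamma_i$ replaced by $\gamma_i+\gamma/N$, which doubles $\kappa$. On $\mathcal Q$, its first step gives $x_{ij}=w_{ij}(u_{ij}-\lambda_i)/\sigma_{ij}$, where
$$(\Gamma_i+\zeta_iI)\lambda_i=p_i^d+\sum_j\frac{w_{ij}}{\sigma_{ij}}u_{ij},\qquad\zeta_i\triangleq\sum_j\frac{w_{ij}}{\sigma_{ij}}.$$
Here $\zeta_1>0$ and $\zeta_i<-\gamma_i$ for $i\ne1$. Thus the algorithm has the form (4), and $V_0$ is bounded uniformly over $\mathcal Q$ when $|p^d|\le1$. Theorem 1 gives $r(\varphi)\ge(1-\varphi^2)/(576\kappa D^2)$. ∎

Theorem 3 uses many periods, coupled through the costs. Neither feature is needed for algorithms of the type studied in [1].

Let $f_i(p)=|p|^2/(2\Gamma_i)$, with scalars $\Gamma_i$ in a nondegenerate interval of positive numbers. Call an algorithm *time-invariant of finite order* if agent $i$ stores a fixed number of vectors $\xi_i$, initially multiples of $p_i^d$, and runs
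$$s_{i,k}=\mathbf C_i\xi_{i,k},\qquad\xi_{i,k+1}=\mathbf A_i\xi_{i,k}+\mathbf B_ic_k,\qquad p_{i,k}=\mathbf P_i\xi_{i,k}.\tag{10}$$
These real matrices act identically on all periods and may depend arbitrarily on $\Gamma_i$. The matrix $\mathbf B_i$ has zero columns for the channels that $i$ does not hear.

*Theorem 4:* Let $n\ge2$ and $D=\infty$. Suppose that an algorithm (10) converges to the optimal dispatch on all these instances, in all $\varphi$-runs, for some $\varphi>0$. Then, for some instance and some fixed linear compressors of rate below one, its closed loop has an eigenvalue of modulus greater than one.

*Proof:* See Appendix E. ∎

*Remark 2:* Several tools are borrowed. The hard instance is the split chain quadratic of [9], [15]. The use of Gram matrices and duality follows performance estimation [16]. The polynomial estimate in Appendix D is of the kind used in [17] for zeros of high multiplicity, and [12] applies potential theory to relative gradient errors. The sign test in Appendix E is the Rayleigh inequality for stable polynomials [18]. To my knowledge, the budget (7) and the resulting network characterization are new.

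*Remark 3:* The converses concern linear algorithms and the whole class (3). They do not cover rules that adapt their gains to measured compression errors, or designs for one specific compressor. They also do not exclude tuning for a known bound on $\varphi$.

## IV. Examples

### A. Case Study 1: A Directed Ring

A directed ring with $N\ge3$ has $D_\to=N-1$ and $D=\infty$. For one period, Algorithm 2 gains a digit of accuracy every $O(\kappa N/(1-\varphi))$ rounds. For two periods, no choice of the gains in [1] is both exact and internally stable at all rates. With arbitrarily many periods, time-varying gains and extra memory cannot give a safe algorithm with a positive exponent at any $\varphi>0$.

### B. Case Study 2: One-Way Shortcuts

Take the two-way path $1,\dots,N$. Add a link from agent 1 to each odd $i\ge3$, and from each even $i\ge4$ to agent 1. Then $D_\to\le4$ and $D=N-1$. Single-period dispatch needs $O(\kappa/(1-\varphi))$ rounds per digit. In the range of Corollary 1, safe multi-period dispatch needs $\Theta(\kappa N^2/(1-\varphi))$, the same order as without the shortcuts.

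## V. Conclusion

For linear algorithms that must tolerate every compression rate, the two-way graph decides whether multi-period dispatch can converge linearly. Its diameter determines the order of the optimal exponent. Single-period dispatch needs only strong connectivity. It remains open how much one-way links can contribute when only the rates up to a fixed $\varphi_0<1$ must be tolerated.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

*1) Smoothness.* Let $i\ne1$ have parent $l$. Since $w_{il}=\gamma_i+\sum_{j\ne l}w_{ij}$, the Cauchy–Schwarz inequality gives
$$\frac{|x_{il}|^2}{w_{il}}\le\frac{|\sum_jx_{ij}|^2}{\gamma_i}+\sum_{j\ne l}\frac{|x_{ij}|^2}{w_{ij}}.$$
As $0\le h_i/D\le1$, it follows that $\tilde f_i$ is $\tau$-strongly convex in $\|\cdot\|_*$. This is immediate for the root. The two sums in $V$ are therefore $1/\tau$-smooth and $2/\tau$-smooth, and $3/\tau=9D$.

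Put $z_{ij}\triangleq w_{ij}(u_{ji}-u_{ij})/\tau=-z_{ji}$. Then $\beta_{ij}=x_{ij}-z_{ij}$, which gives the formula for $s_{ij}$.

*2) Price disagreement.* Optimality of $x_i$ gives $\lambda_i\in\partial f_i(p_i)$ with $u_{ij}=\lambda_i+\sigma_{ij}x_{ij}/w_{ij}$ for all $j$. Substituting this into $z_{ij}$ and using $\sigma_{ij}+\sigma_{ji}=-\tau$ yields
$$w_{ij}(\lambda_i-\lambda_j)=\sigma_{ji}\beta_{ji}-\sigma_{ij}\beta_{ij}.\tag{11}$$
Hence $\sum_{\text{links}}w_{ij}|\lambda_i-\lambda_j|^2\le2\|\beta\|_*^2$.

Each path to the root has at most $D$ links. The ports of the agents below a link of weight $w$ have total weight at most $2Dw$. Applying Cauchy–Schwarz along root paths gives
$$\sum_i\gamma_i|\lambda_i-\lambda_1|^2\le2D\|\beta\|_*^2,\qquad\sum_{\text{ports}}w_{ij}|\lambda_i-\lambda_1|^2\le4D^2\|\beta\|_*^2.\tag{12}$$
Also $\sum_i\nabla F_i(\lambda_i)=\sum_{\text{ports}}\beta_{ij}$, and all ports have total weight at most $2D\gamma$. Thus
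$$|\nabla F(\lambda_1)|\le\Big|\sum\beta_{ij}\Big|+\sum_i\gamma_i|\lambda_i-\lambda_1|\le2\sqrt{2D\gamma}\,\|\beta\|_*.$$

*3) Value of $V$.* We have $\tilde f_i^*(u_i)=F_i(\lambda_i)+\sum_j\sigma_{ij}|x_{ij}|^2/(2w_{ij})$. Substitute $x=z+\beta$ and use (11) to obtain
$$V=\sum_iF_i(\lambda_i)-\sum_{\text{links}}\langle z_{ij},\lambda_i-\lambda_j\rangle+\sum_{\text{ports}}\frac{\sigma_{ij}|\beta_{ij}|^2}{2w_{ij}}.$$
By convexity and smoothness,
$$F_i(\lambda_i)=F_i(\lambda_1)+\sum_j\langle z_{ij}+\beta_{ij},\lambda_i-\lambda_1\rangle-\varrho_i,\qquad0\le\varrho_i\le\frac{\gamma_i}2|\lambda_i-\lambda_1|^2.$$
The terms in $z$ cancel. By (12), $|V-F(\lambda_1)|\le(2D+\frac12+D)\|\beta\|_*^2$, which proves (5).

*4) Output error.* Let $x^\star_{ij}=-x^\star_{ji}$ be the tree flow with $\sum_jx_{ij}^\star=p_i^\star-p_i^d$. Then
$$\tilde f_i^*(u_i)\ge\langle u_i,x_i^\star\rangle-\tilde f_i(x_i^\star)+\frac\tau2\|x_i-x_i^\star\|_*^2,$$
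$$\frac{w_{ij}}{2\tau}|u_{ij}-u_{ji}|^2\ge-\langle u_{ij}-u_{ji},x_{ij}^\star\rangle-\frac{\tau|x_{ij}^\star|^2}{2w_{ij}}.$$
Summing gives $V-F^\star\ge\frac\tau2\|x-x^\star\|_*^2$. Finally, $|p-p^\star|^2\le2\gamma\|x-x^\star\|_*^2$. ∎

### B. Proof of Theorem 1

Smoothness and (3) give
$$V(u+c)\le V(u)+\frac{9D}2\big(\|c-s\|^2-\|s\|^2\big)\le V(u)-\frac{1-\varphi^2}{18D}\|\beta\|_*^2.\tag{13}$$
So $V$ never increases. Taking $c=s$ and using $V\ge F^\star$ shows that $\|\beta\|_*^2\le18DV_0$ throughout the run. By (5), $F(\lambda_1)-F^\star\le73D^2V_0$, so (9) applies. Together, (5) and (9) give $V-F^\star\le8\kappa D\|\beta\|_*^2$. Insert this into (13) and use the output bound of Lemma 1.

On $\mathcal Q$, $F$ is $\gamma/\kappa$-strongly convex, which implies (9). For separable quadratic costs with box constraints, it suffices to treat one period. Strict feasibility makes $F$ coercive, and $F'$ is piecewise linear with finitely many pieces. On each sublevel set, therefore, $|F'|\ge\mu\operatorname{dist}(\cdot,\arg\min F)$ for some $\mu>0$. Convexity gives $F-F^\star\le|F'|^2/\mu$. ∎

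## Appendix B: Proof of Theorem 2

Let $h_i$ and $h_i'$ be the depths in the outward and inward trees. Put $\eta=1/(2\kappa(D_\to+1))$. Define a state $U(\varepsilon)$ by
$$U_i^\lambda=\lambda^\star+\varepsilon(1+\eta h_i),\qquad U_i^v=\frac1{w_i}\sum_j\psi_j(\lambda^\star+\varepsilon)+\varepsilon\eta(2D_\to+1-h_i'),$$
where $j$ ranges over the inward subtree of $i$. Then $U(0)=\xi^\star$, and the choice of $\varepsilon_0$ gives $U(-\varepsilon_0)\le0\le U(\varepsilon_0)$ entrywise.

Each $\psi_i$ is nondecreasing and $\gamma_i$-Lipschitz. Hence $H$ preserves order, and each entry of $U$ is 2-Lipschitz in $\varepsilon$. For $0\le\varepsilon\le\varepsilon_0$, we claim that
$$H(U(\varepsilon))\le U(\varepsilon)-\varepsilon\eta\mathbf 1.$$
For non-root prices, this is an equality. For the entries $v_i$, it follows from $h_i\le2D_\to-h_i'$. For the root price,
$$U_1^v=\lambda^\star+\varepsilon-F'(\lambda^\star+\varepsilon)/\gamma+\varepsilon\eta(2D_\to+1)\le\lambda^\star+\varepsilon-\varepsilon\eta.$$

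A scalar message obeying (3) equals $\theta s$ for some $\theta\in[1-\varphi,1+\varphi]$. Each new entry is thus a convex combination of the entries of $\xi$ and $H(\xi)$, with weight at least $(1-\varphi)/2$ on the latter. If $\xi\le U(\varepsilon)$, the next state is at most
$$U(\varepsilon)-\tfrac12(1-\varphi)\varepsilon\eta\mathbf 1\le U\big(\varepsilon(1-(1-\varphi)\eta/4)\big).$$
The lower bound is symmetric, and induction completes the proof. ∎

## Appendix C: Proof of Lemma 4

*1) A semidefinite program.* For $\varsigma\in\{1,\kappa\}$, a superscript $\varsigma$ denotes a coefficient evaluated at $\Gamma_A=\Gamma_B=\varsigma$, with all other $\Gamma_i=0$.

Define *live* slots recursively. Slot $t$ is live if $o(t)=A$ and some $b_t^\varsigma\ne0$, or if some $g_{tt'}^\varsigma\ne0$ with $t'$ live. Other slots carry zero, and paths through them have zero gain. Discard them.

Treat the demand $c_0$ at $A$ and the messages $c_t$ as scalar variables. Let $s_t^\varsigma$ and $p^\varsigma$ be the linear forms that give the inputs and the output of $B$. Put $q_t^\varsigma\triangleq c_t^2-2c_ts_t^\varsigma$.

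Take any two positive semidefinite matrices $X^1,X^\kappa$ indexed by these variables. Realize them as Gram matrices in the two eigenspaces of $\Gamma_A=\Gamma_B=\mathrm{diag}(I,\kappa I)$. The resulting vectors form a 1-run with $|p^d|\le1$ exactly when
$$\sum_\varsigma\langle q_t^\varsigma,X^\varsigma\rangle\le0\ \text{ for all }t,\qquad\sum_\varsigma\langle c_0^2,X^\varsigma\rangle\le1.$$
Here quadratic forms are identified with their matrices. Since $|p_B^\star|\le\kappa$, these constraints imply $\sum_\varsigma\langle(p^\varsigma)^2,X^\varsigma\rangle\le M^2$.

*2) Duality.* The constraints are strictly feasible. To see this, choose a small demand with a nonzero part in each eigenspace. In order of rounds, let $c_t$ be $s_t$ plus a small vector with a new orthogonal direction in each eigenspace. Every live $s_t$ is then nonzero: either it involves only the demand, or it retains a new direction of its latest contributing slot. So we can ensure $|c_t-s_t|<|s_t|$.

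By Slater's theorem, there are multipliers $\omega_t\ge0$, common to both values of $\varsigma$, such that
$$(p^\varsigma)^2\le M^2c_0^2+\sum_t\omega_tq_t^\varsigma\tag{14}$$
as quadratic forms. Restricting (14) to one or two variables gives
$$|y_t^\varsigma|\le\sqrt{\omega_t},\qquad\sqrt{\omega_t}\,|g_{tt'}^\varsigma|\le\sqrt{\omega_{t'}},\qquad\sqrt{\omega_t}\,|b_t^\varsigma|\le M\ \ \text{if }o(t)=A.\tag{15}$$

Working backward from the output, (15) shows that a path of nonzero gain has only positive multipliers. For positive multipliers, define
$$a_{tt'}\triangleq\max_\varsigma\sqrt{\omega_t/\omega_{t'}}\,|g_{tt'}^\varsigma|\le1.$$
Set $a_{tt'}=0$ in all other cases. The norm of each factor of $W(P)$ is at most its largest absolute value over $\varsigma$, even if $\Gamma_A$ and $\Gamma_B$ do not commute. The multipliers telescope, which proves (8).

*3) The budget.* Fix $\varsigma$, set $c_0=0$ in (14), and rescale each $c_t$ with $\omega_t>0$ by $\sqrt{\omega_t}$. The right side is positive semidefinite with unit diagonal. Hence there are unit vectors $\mathbf v_t$ with
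$$\langle\mathbf v_t,\mathbf v_{t'}\rangle=-\sqrt{\omega_t/\omega_{t'}}\,g_{tt'}^\varsigma$$
whenever $t'$ is earlier than $t$, where absent coefficients are zero. Distinct slots of the same round have orthogonal vectors. Put $\mathbf v_t=0$ for all remaining slots.

Suppose that the owner of channel $j$ hears the owner of channel $j'$, but not conversely. Then $\langle\mathbf v_{(j,k)},\mathbf v_{(j',l)}\rangle=0$ for all $k\le l$. Apply Lemma 3 to
$$X_k=\mathbf v_{(j,k)}\otimes\mathbf v_{(j,k)},\qquad Y_l=\mathbf v_{(j',l)}\otimes\mathbf v_{(j',l)}.$$
All terms with negative denominator vanish, so
$$\sum_{k>l}\frac{\langle\mathbf v_{(j,k)},\mathbf v_{(j',l)}\rangle^2}{k-l}\le\pi K.$$
Summing over at most $m^2$ channel pairs and both values of $\varsigma$ proves (7). ∎

## Appendix D: Proof of Theorem 3

Fix $\varphi$ with $r(\varphi)>0$ and a finite integer $1\le\ell\le D$. Put
$$\rho\triangleq\frac{r(\varphi)}{\ln(1/\varphi)},\qquad\Lambda\triangleq\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac2{\sqrt{\kappa-1}}.$$
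Since $128e^2<10^3$, it suffices to prove
$$\rho\le32e^2\Lambda^2/\ell^2.\tag{16}$$

The 1-run with all messages zero shows that $E_K(1)$ is bounded away from zero. Lemma 2 then gives $\rho\le1$, so (16) holds if $\ell<8\Lambda$. Assume from now on that $\ell\ge8\Lambda$. Safety and Lemma 2 give
$$M=e^{o(K)},\qquad E_K(1-\delta)\le e^{-\rho\delta K+o(K)}\quad(0<\delta\le1-\varphi).\tag{17}$$

*1) A time scale at which one-way steps are weak.* Fix an integer $T_0\ge\max\{4\ell,\,16\Lambda/(\rho(1-\varphi))\}$. Fix $J$ so large that $\eta\triangleq m^2\sqrt{4\pi/J}$ satisfies $\ell^2\eta\le e^{-(m+4)\ell}$.

Let $S(T)$ be the sum of $a_{tt'}^2$ over one-way steps of lag at most $T$. By (7),
$$\sum_{j=1}^J\frac{S(2^jT_0)}{2^jT_0}\le4\pi m^2K.$$
So one of these $J$ scales $T$ satisfies $S(T)\le4\pi m^2KT/J$. Pass to an infinite sequence of $K$ on which $T$ is the same.

Call a step *weak* if it is one-way and has lag at most $T$. There are at most $m^2KT$ weak steps, so Cauchy–Schwarz gives
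$$\sum_{\text{weak steps}}a_{tt'}\le\eta KT.\tag{18}$$
Set
$$R=\Big\lceil\frac{8K}T\Big\rceil,\qquad R'=\Big\lceil\frac R8\Big\rceil,\qquad L=\frac{\ell R}2,\qquad\alpha=\frac{4\ell}{e^2T},\qquad\delta=\frac{16\Lambda}{\rho T}.$$
Then $\alpha\le1$ and $\delta\le1-\varphi$. Take $K$ large enough that $R\ge8$.

*2) The instance.* Let $\nu\in\{R+1,R+2\}$ be even, and let $n=2\nu+2$. Index the basis vectors $\mathbf e_l$ modulo $n$. Let $\Pi_A$ and $\Pi_B$ be the sums of $\frac12(\mathbf e_l-\mathbf e_{l+1})(\mathbf e_l-\mathbf e_{l+1})^T$ over odd and even $l$, respectively. Both are orthogonal projections. Take
$$\Gamma_A=I+(\kappa-1)\Pi_A,\qquad\Gamma_B=I+(\kappa-1)\Pi_B,\qquad p_A^d=\mathbf e_0.$$
This instance lies in $\mathcal Q$. Substitution into $(\Gamma_A+\Gamma_B)\lambda^\star=\mathbf e_0$ verifies that
$$\lambda_l^\star=\frac1{2\sqrt\kappa}\sum_{j\in\mathbb Z}e^{-\Lambda|l+jn|}.$$
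The unit vector $\mathbf u=(\mathbf e_\nu+\mathbf e_{\nu+1})/\sqrt2$ satisfies $\Gamma_B\mathbf u=\mathbf u$. Therefore
$$\Phi^\star\triangleq\mathbf u^Tp_B^\star\ge e^{-\Lambda(R+2)}/\sqrt{8\kappa}.$$

Run the algorithm on $\mathbb C^n$ with $c_t=\theta s_t$ in every slot. This is a $|1-\theta|$-run. Writing $|P|$ for the number of slots of $P$, we have
$$\Phi(\theta)\triangleq\mathbf u^Tp_{B,K}=\sum_P\theta^{|P|}\,\mathbf u^TW(P)\mathbf e_0.$$
This polynomial has degree at most $K$, and $|\Phi|\le M$ on the disc $|1-\theta|\le1$. By (17), $|\Phi(\delta)-\Phi^\star|\le e^{-2\Lambda R+o(K)}$. Hence
$$\ln|\Phi(\delta)|\ge-\Lambda R-O(1).\tag{19}$$

*3) Short paths.* A path defines a walk $o(t_1),\dots,o(t_{|P|}),B$ with $|P|$ moves. Factors of $W(P)$ at agents other than $A$ and $B$ are scalars. Any function of $\Gamma_A$, or of $\Gamma_B$, extends the support of a vector by at most one index. The support of $\mathbf u$ is at distance at least $R+1$ from index 0. So the walk of a contributing path contains at least $R$ segments between $A$ and $B$ that share no moves.

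Suppose that $|P|<L$. A segment with no one-way move has at least $\ell$ moves, so more than $R/2$ segments contain a one-way move. At most one such move is the final move to the output. Fewer than $K/T\le R/8$ steps have lag above $T$. Thus $P$ has at least $R/4$ weak steps, and at least $R'$ of them share no slots.

A path is determined by $R'$ such steps and the set of its other slots. By (8) and (18), for $|\theta|\le\alpha$ the short paths contribute at most
$$M\frac{(\alpha^2\eta KT)^{R'}}{R'!}(1+\alpha)^{mK}\le M(\ell^2\eta)^{R'}e^{m\ell R'}\le Me^{-L}.$$
Here we used $R'!\ge(R'/e)^{R'}$, $K\le TR'$, and $e\alpha^2T^2\le\ell^2$.

*4) Long paths.* On the circle $|\theta|=e^2\alpha$, the maximum principle gives $|\Phi|\le M(1+e^2\alpha)^K\le Me^L$. By Cauchy's estimates, for $|\theta|\le\alpha$ the terms of degree at least $L$ contribute at most
$$Me^L\sum_{l\ge L}e^{-2l}\le2Me^{-L}.$$
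Together with step 3, this gives $|\Phi(\theta)|\le3Me^{-L}$ for $|\theta|\le\alpha$.

*5) Comparison.* On the circle $\theta=1-e^{\mathrm ix}$, the last bound covers the arc $|x|\le\alpha$. The Poisson weight of this arc at $\theta=\delta$ is at least
$$\int_{-\alpha}^{\alpha}\frac{\delta\,dx}{2\pi(\delta^2+x^2)}=\frac1\pi\arctan\frac\alpha\delta.$$
Since $\ln|\Phi|$ is subharmonic,
$$\ln|\Phi(\delta)|\le\ln(3M)-\frac L\pi\arctan\frac\alpha\delta.$$
Compare this with (19), divide by $R$, and let $K\to\infty$. We obtain
$$\arctan\frac{\ell\rho}{4e^2\Lambda}\le\frac{2\pi\Lambda}\ell\le\frac\pi4.$$
Since $\tan x\le4x/\pi$ on $[0,\pi/4]$, inequality (16) follows. ∎

## Appendix E: Proof of Theorem 4

Suppose that no such unstable eigenvalue exists. Identify the first two periods with $\mathbb C$. Let channel $j$ multiply them by $\theta_j$ and leave the other periods unchanged. By continuity, the closed loop has spectral radius at most one whenever all $|\theta_j-1|\le1$.

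Stack the matrices in (10), put $\Theta=\mathrm{diag}(\theta_j)$, and let $\zeta=1-x$. Define $G(x)\triangleq\zeta\mathbf C(I-\zeta\mathbf A)^{-1}\mathbf B$. For $|1-x|<1$ and these gains,
$$\Delta(x,\theta)\triangleq\det(I-G(x)\Theta)=\frac{\det(I-\zeta(\mathbf A+\mathbf B\Theta\mathbf C))}{\det(I-\zeta\mathbf A)}\ne0.\tag{20}$$
Row $j$ of $G$ depends only on the cost of the owner of $j$. It vanishes on the channels that this owner does not hear.

*1) Growth of eigenvalues.* Take equal gains on a set of channels and zero gains elsewhere. Then (20) shows that every eigenvalue of every principal submatrix of $G(x)$ has real part below $1/2$.

An eigenvalue that is unbounded as $x\to0$ has a leading Puiseux term $cx^{-q}$ with $q>0$. Every branch of this term must have nonpositive real part for $\operatorname{Re}x>0$. This excludes $q>1$, because the argument would sweep more than $\pi$. It also excludes $q<1$: the branches sum to zero, so all their real parts would vanish on an open set. Hence $q=1$.

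*2) A limit matrix.* Weight each nonzero entry of $G$ by its pole order at $x=0$, counting zeros as negative orders. Let $q$ be the maximum of 1 and the mean weights of all directed cycles. After $q$ is subtracted from each weight, no cycle has positive weight. Thus there are real potentials $\pi_j$ for which all the limits
$$Z_{jj'}\triangleq\lim_{x\downarrow0}x^{q+\pi_j-\pi_{j'}}G_{jj'}(x)$$
exist.

If $q>1$, a maximizing cycle survives in $Z$. A shortest cycle of $Z$ has no chords, so it gives a nonzero principal minor. The corresponding submatrix of $G$ then has an eigenvalue of order $x^{-q}$, contrary to step 1. So $q=1$, and
$$\chi(t)\triangleq\lim_{x\to0}\Delta(x,xt)=\det(I-Z\,\mathrm{diag}(t)).$$

Let all $\operatorname{Im}t_j>0$, and let $x\to0$ along a ray with argument slightly above $-\pi/2$. Then (20) eventually applies to $\theta=xt$, locally uniformly in $t$. Since $\chi(0)=1$, Hurwitz's theorem shows that
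$$\chi(t)\ne0\quad\text{if all }\operatorname{Im}t_j>0.\tag{21}$$

*3) Every edge on a cycle of $Z$ has a reverse edge.* Suppose instead that $Z_{21}\ne0=Z_{12}$, and that $Z$ has a directed path from channel 2 to channel 1. Take a shortest such path, with $l\ge1$ interior vertices. Give these vertices the values $t_j=\pm\varepsilon$, and set $t_j=0$ off the path.

For small $\varepsilon$, a Schur complement makes $\chi$ a nonzero multiple of $\det(I-\tilde Z\,\mathrm{diag}(t_1,t_2))$, where $\tilde Z$ is a real $2\times2$ matrix. Its entries are sums over walks through the interior vertices, so
$$\tilde Z_{21}=Z_{21}+O(\varepsilon),\qquad\tilde Z_{12}=c\prod_{\text{interior}}t_j+O(\varepsilon^{l+1}),\qquad c\ne0.$$
Choose the signs so that $\tilde Z_{12}\tilde Z_{21}<0$. The equation $\chi=0$ becomes
$$t_2=\frac{1-\tilde Z_{11}t_1}{\tilde Z_{22}-t_1\det\tilde Z}.$$
This real Möbius map has determinant $-\tilde Z_{12}\tilde Z_{21}>0$, so it preserves the upper half-plane. Moving all other $t_j$ slightly into that half-plane gives a zero that contradicts (21).

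*4) A rank contradiction.* Split the agents into two nonempty sides with no two-way link between them. By step 3, each strongly connected component of $Z$ lies on one side. Hence $\chi$ is the product of its restrictions to the two sides, and each factor depends only on the costs of its own side.

Take $A$ and $B$ on opposite sides. Vary only $\Gamma_A$ and $\Gamma_B$, and place unit demand at $A$. Restrict both parameters to infinite sets on which the two factors of $\chi(\theta\mathbf 1)$ have constant degrees in the scalar $\theta$. Then $\chi(\theta\mathbf 1)$ has a fixed degree $l$ and a nonzero leading coefficient of the form $\chi_A(\Gamma_A)\chi_B(\Gamma_B)$.

By step 1, exactly $l$ eigenvalues of $G$ are of order $1/x$, and the others are bounded. Therefore
$$\lim_{x\to0}x^l\Delta(x,\theta\mathbf 1)=\chi_A\chi_B\,\theta^l(1+O(\theta)),\tag{22}$$
where the limit is a polynomial in $\theta$.

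Now use the same real gain $\theta$ on all channels. Cramer's rule gives
$$x\sum_kp_{B,k}(1-x)^k=\frac{\mathcal N(x,\theta)}{\Delta(x,\theta\mathbf 1)}.$$
Here $\mathcal N$ is a fixed polynomial in $x$, $\theta$, and the local transfer functions and initial responses. Each of these local functions depends on at most one of $\Gamma_A,\Gamma_B$, and its pole order is bounded by the state dimension. So each Laurent coefficient of $\mathcal N$ is a finite sum of products $u(\Gamma_A)v(\Gamma_B)$.

For $\theta$ near 1, convergence and Abel's theorem show that the left side tends to $p_B^\star$ as $x\downarrow0$. By (22), the coefficient of $x^{-l}\theta^l$ in $\mathcal N$ equals $\chi_A\chi_Bp_B^\star$. Since $p_B^\star=\Gamma_B/\sum_i\Gamma_i$, the kernel
$$\frac1{\Gamma_A+\Gamma_B+\sum_{i\ne A,B}\Gamma_i}$$
has finite rank on a product of infinite sets. This is impossible, because Cauchy matrices of every order are nonsingular. ∎
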